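# Almost sure fluctuations of the chi-square statistic on a growing alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the Pearson chi-square statistic along one sequence of observations while the number of cells grows, and we find its almost sure envelope for equiprobable and Zipf cells. The classical law of the iterated logarithm fails in general: the envelope depends on how often the number of cells changes, and it has a phase transition. For polynomially growing alphabets we also obtain an exact integral test and a Gumbel limit for the running maximum.

*Keywords:* Pearson chi-square statistic, law of the iterated logarithm, integral test, moderate deviations.

*MSC 2020:* 60F15, 60F10, 60G70, 62G20.

## 1. Introduction

As data accumulate, it is customary to repeat Pearson's test with a larger number of cells. This practice is usually modelled by a triangular array whose rows are studied separately. In an experiment, however, all the rows are computed from the same data, so the successive statistics form a single random path. We ask how far this path moves from its mean.

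Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. Fix $\alpha\in[0,1)$, put $W_m=\sum_{i=1}^m i^{-\alpha}$, and divide $[0,1)$ into the cells
$$
I_{m,i}=[W_{i-1}/W_m,\ W_i/W_m),\qquad 1\le i\le m.
$$
At time $n$ we use $m_n\ge2$ cells. Let $p_n(i)=i^{-\alpha}/W_{m_n}$, and let $\hat p_n(i)$ be the proportion of $U_1,\dots,U_n$ lying in $I_{m_n,i}$. Define
$$
\chi_n^2=n\sum_{i=1}^{m_n}\frac{(\hat p_n(i)-p_n(i))^2}{p_n(i)},\qquad Z_n=\frac{\chi_n^2-\mathbb E\chi_n^2}{\sqrt{2m_n}}.
$$
For $\alpha=0$ this is the usual test of a continuous distribution with equiprobable cells. For $0<\alpha<1$ the probabilities are those of [16, Example 2.1].

The distribution of a single $Z_n$ has been studied extensively. Mann and Wald [11] recommended taking $m_n$ of order $n^{2/5}$. Morris [13] proved asymptotic normality for growing alphabets, and Rempała and Wesołowski [15] located the transition to a Poisson limit at $m_n\asymp n^2$. Kallenberg [8] and Mirakhmedov [12] estimated the tails. Yu and Miao [16] used a martingale decomposition to prove a moderate deviation principle at speeds $b_n^2\gg\log n$. Such marginal results bound the path from above through the Borel–Cantelli lemma, but they cannot determine its envelope.

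The closest pathwise results that we know concern density estimation. Giné and Mason [4] proved a law of the iterated logarithm for the integrated squared deviation of kernel estimators. Lu [10] proved one for linear wavelet estimators, whose resolution changes dyadically. These results suggest that $Z_n$ should have the envelope $\sqrt{2\log\log n}$.

We show that this is false in general and find the correct envelope. For example, under the Mann–Wald rule $m_n=\lfloor\lambda n^{2/5}\rfloor$,
$$
\limsup_{n\to\infty}\frac{Z_n-\sqrt{\frac4{15}\log n}}{\sqrt{\log\log n}}=\frac2{\sqrt3}\qquad a.s. \tag{1.1}
$$
The reason is that adding a single cell renews one third of the variance of the statistic, while the other two thirds evolve slowly. The proofs start from the decomposition in [16] and require joint moderate deviation estimates at speeds between $\log\log n$ and $\log n$.

## 2. Main results

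We assume throughout that $\{m_n\}$ is nondecreasing and that, for some $\varepsilon\in(0,1)$ and all large $n$,
$$
m_{2n}=O(m_n),\qquad (\log n)^\varepsilon\le m_n\le
\begin{cases}n^{2-\varepsilon},&\alpha=0,\\ n^{1-\varepsilon},&0<\alpha<1.\end{cases} \tag{2.1}
$$
Let $D_i=\{n:2^i\le n<2^{i+1}\}$, and let $\nu_i$ be the number of distinct values of $m_n$ for $n\in D_i$. For $A,x\ge0$ put
$$
\Psi(A,x)=\max_{0\le s\le x}\left\{\sqrt{\frac{4s}3}+\sqrt{\frac{2(A+x-s)}3}\right\}
=\begin{cases}\sqrt{2(A+x)},&A\le x/2,\\[2pt] \sqrt{2A/3}+\sqrt{4x/3},&A\ge x/2.\end{cases}
$$

**Theorem 2.1.** *Let $x_i\ge0$ and $x_i=O(\log i)$. There is a constant $C$ for which the following hold almost surely.*

*(i) If $\sum_i e^{-x_i}<\infty$, then $\max_{n\in D_i}Z_n\le\Psi(\log\nu_i,x_i)+C\sqrt{\log\log i}$ for all large $i$.*

*(ii) If $\sum_i e^{-x_i}=\infty$, then $\max_{n\in D_i}Z_n\ge\Psi(\log\nu_i,x_i)-C\sqrt{\log\log i}$ for infinitely many $i$.*

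*In particular, if $a_n=\Psi(\log\nu_i,\log\log n)$ for $n\in D_i$, then*
$$
\limsup_{n\to\infty}\frac{Z_n-a_n}{\sqrt{\log\log n}}=0\qquad a.s. \tag{2.2}
$$

For polynomial growth the description can be made exact.

**Theorem 2.2.** *Let $m_n=\lfloor\lambda n^\gamma\rfloor$ for large $n$, where $\lambda>0$ and $0<\gamma<1$. If $\alpha=0$, allow $0<\gamma<2$. Put $\gamma_*=\min(\gamma,1)$.*

*(i) For every positive nondecreasing function $f$,*
$$
\mathbb P\left(\sqrt{3/2}\,Z_n>\sqrt{\gamma_*\log n}+f(\log n)\ \text{ infinitely often}\right)
$$
*equals $0$ or $1$ according as $\int^\infty f(t)e^{-f(t)^2/2}\,dt$ converges or diverges.*

*(ii) With $w_n=\sqrt{\log\log n}$, for every real $x$,*
$$
\mathbb P\left(w_n\Big(\sqrt{3/2}\,\max_{k\le n}Z_k-\sqrt{\gamma_*\log n}-w_n\Big)-\frac12\log\frac2{\pi\gamma_*}\le x\right)\longrightarrow e^{-e^{-x}}.
$$

**Remark 2.1.** Both theorems hold for $-Z_n$, with the same proofs. Theorem 2.2(ii) is an analogue of the Darling–Erdős theorem [2]. It gives asymptotically exact critical values for a test that is inspected after every observation. The two branches of $\Psi$ arise as in Derrida's two-level random energy model [3].

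**Example 2.1.** Let $m_n=\lfloor\lambda(\log n)^\tau\rfloor$ for large $n$, with $\lambda,\tau>0$. Then $\nu_i\asymp1+i^{\tau-1}$, and almost surely
$$
\limsup_{n\to\infty}\frac{Z_n}{\sqrt{2\log\log n}}=
\begin{cases}1,&0<\tau\le1,\\ \sqrt\tau,&1\le\tau\le3/2,\\ \sqrt{2/3}+\sqrt{(\tau-1)/3},&\tau\ge3/2.\end{cases}
$$
Within this family, logarithmic growth (as in Sturges' rule) is the fastest for which the classical law holds.

**Example 2.2.** In the setting of Theorem 2.2,
$$
\limsup_{n\to\infty}\frac{Z_n-\sqrt{\frac23\gamma_*\log n}}{\sqrt{\frac43\log\log n}}=1\qquad a.s.,
$$
which contains (1.1). Now round $m_n$ down to a power of $2$. Then $\nu_i$ is bounded, and (2.2) gives $\limsup Z_n/\sqrt{2\log\log n}=1$ almost surely. Thus the order of $m_n$ does not determine the order of the fluctuations.

## 3. Proofs of main results

The letters $C,c$ denote positive constants depending only on the fixed parameters, and $\|\cdot\|_p$ is the $L^p$ norm. Put
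$$
h_m(x,y)=\sum_{i=1}^m\frac{\mathbb I\{x,y\in I_{m,i}\}}{|I_{m,i}|}-1,\qquad
Q_{n,m}=\frac{\sqrt2}{n\sqrt m}\sum_{l<k\le n}h_m(U_k,U_l),\qquad Q_n=Q_{n,m_n}.
$$
The kernel $h_m$ integrates to zero in each variable. Since $|I_{m,i}|\ge(1-\alpha)/m$, we have $|h_m|\le Cm$ and $\int h_m(x,y)^2dy\le Cm$. As in [16],
$$
Z_n-Q_n=\frac1{n\sqrt{2m_n}}\sum_{k\le n}\big(h_{m_n}(U_k,U_k)-m_n+1\big).
$$
This vanishes when $\alpha=0$. For $\alpha>0$ we apply Hoeffding's inequality, (2.1) and the Borel–Cantelli lemma. In both cases,
$$
Z_n-Q_n=O(n^{-\varepsilon/4})\qquad a.s. \tag{3.1}
$$

The first two lemmas record known results.

**Lemma 3.1.** *Let $q(x,y)$ integrate to zero in each variable. Suppose that $|q|$, $\int q^2dx$ and $\int q^2dy$ are everywhere at most $a$. For every finite set $E$ of pairs $l<k$ and every $p\ge2$,*
$$
\Big\|\sum_{(l,k)\in E}q(U_k,U_l)\Big\|_p\le Cp^2\big(\sqrt{a|E|}+a\big).
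$$

*Proof.* By [6, Theorem 3.4], restated in [16, Lemma 3.3], the absolute value of the sum exceeds $C(C_0\sqrt u+D_0u+B_0u^{3/2}+au^2)$ with probability at most $6e^{-u}$. Here $C_0^2$ is the variance of the sum, the operator norm $D_0$ is at most $C_0$, and $B_0^2$ is a supremum of sums of conditional second moments. Both $C_0^2$ and $B_0^2$ are at most $a|E|$. Integrating the tail gives the claim. ∎

In particular, let $\widetilde Q_n$ be obtained from $Q_n$ by replacing $U_1,\dots,U_{N_0}$ with independent copies. Then
$$
\|Q_n-\widetilde Q_n\|_p\le Cp^2\big(\sqrt{N_0/n}+n^{-\varepsilon/2}\big). \tag{3.2}
$$

**Lemma 3.2** ([9, Chapter 12] for (a) and (b); [14] for (c)). *Let $X$ be a continuous centered stationary Gaussian process whose covariance is $1-|t|+o(|t|)$ at zero and decays exponentially at infinity. Put $\mu(u)=(2\pi)^{-1/2}ue^{-u^2/2}$.*

*(a) $\mathbb P(\max_{[0,1]}X>u)\sim\mu(u)$ as $u\to\infty$.*

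*(b) If $T,u\to\infty$ and $T\mu(u)\to\tau\in(0,\infty)$, then $\mathbb P(\max_{[0,T]}X\le u)\to e^{-\tau}$.*

*(c) If $f$ is positive, continuous and nondecreasing, and $\int^\infty\mu(f(t))\,dt=\infty$, then almost surely $X(t)>f(t)$ for arbitrarily large $t$.*

We next compute the covariance between different alphabets. Define
$$
r(t)=\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2},\qquad
\rho(m,m')=\begin{cases}\dfrac{\gcd(m,m')^2}{mm'}\sqrt{\dfrac{m\wedge m'}{m\vee m'}},&\alpha=0,\\[8pt] \mathbb I\{m=m'\},&0<\alpha<1.\end{cases}
$$

**Lemma 3.3.** *Uniformly in $m'\ge m$,*
$$
\frac1{\sqrt{mm'}}\iint h_mh_{m'}=\frac23\,r\Big(\log\frac{m'}m\Big)+\frac13\,\rho(m,m')+O(m^{-c}).
$$

*Proof.* For $m'=m$ the integral is $m-1$, so let $m'>m$. Put
$$
\beta=1-\alpha,\qquad \theta=(W_{m'}/W_m)^{1/\beta},\qquad g(y)=\{y\}(1-\{y\}),
$$
where $\{y\}$ is the fractional part. Let $W(y)$ interpolate the numbers $W_i$ linearly, and define $y_i$ by $W(y_i)=\theta^\beta W_i$. Thus $y_0=0$ and $y_m=m'$. If $o_{ij}$ is the length of $[y_{i-1},y_i]\cap[j-1,j]$, then $|I_{m,i}\cap I_{m',j}|=o_{ij}|I_{m',j}|$. Hence
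$$
1+\iint h_mh_{m'}=\sum_{i,j}\frac{|I_{m,i}\cap I_{m',j}|^2}{|I_{m,i}||I_{m',j}|}
=m-\sum_{i,j}o_{ij}(1-o_{ij})\frac{|I_{m',j}|}{|I_{m,i}|}. \tag{3.3}
$$
Each $i$ contributes at most $1$ to the last sum. When $[y_{i-1},y_i]$ contains an integer,
$$
\sum_jo_{ij}(1-o_{ij})=g(y_{i-1})+g(y_i). \tag{3.4}
$$

Suppose first that $\alpha=0$, and put $d=\gcd(m,m')$. Then $y_i=im'/m$, and the fractional parts of $y_1,\dots,y_m$ run $d$ times through the multiples of $d/m$ in $[0,1)$. Therefore $\sum_ig(y_i)=(m^2-d^2)/(6m)$, and (3.3) equals $m-(m^2-d^2)/(3m')$. This proves the lemma in this case.

Now let $0<\alpha<1$. The Euler–Maclaurin formula gives
$$
W(y)=\zeta(\alpha)+\beta^{-1}(y+\tfrac12)^\beta+O(y^{-1-\alpha}),\qquad y\ge1,
$$
where $\zeta(\alpha)<0$. So, for $i$ at least a suitable constant $i_0$, we have $y_i=\varphi(i)+O(\theta/i)$, where
$$
\varphi(x)=\theta\big((x+\tfrac12)^\beta-\kappa\big)^{1/\beta}-\tfrac12,\qquad \kappa=\beta|\zeta(\alpha)|(1-\theta^{-\beta}).
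$$
With $k=m'-m$ we have $\kappa\asymp\min(k/m,1)$, and for $x\ge i_0$,
$$
\varphi'(x)=\theta\big(1-\kappa(x+\tfrac12)^{-\beta}\big)^{\alpha/\beta},\qquad \varphi''(x)\asymp\theta\kappa x^{-1-\beta}. \tag{3.5}
$$
If $i$ is large and $o_{ij}>0$, then $j=\theta i(1+O(i^{-\beta}))$, so that
$$
|I_{m',j}|/|I_{m,i}|=\theta^{-\beta}(i/j)^\alpha=\theta^{-1}(1+O(i^{-\beta})).
$$
It follows that $y_i-y_{i-1}\ge1-Ci^{-\beta}$. If $[y_{i-1},y_i]$ contains no integer, both sides of (3.4) are therefore $O(i^{-\beta})$. Since $g$ is Lipschitz, (3.3) equals
$$
m-\frac2\theta\sum_{i=i_0}^mg(\varphi(i))+O(m^\alpha).
$$
As $\theta^{-1}=(m/m')(1+O(m^{-\beta}))$, it remains to show that
$$
\sum_{i=i_0}^mg(\varphi(i))=\frac m6+O(\theta m^{1-c}). \tag{3.6}
$$

Suppose that $k\le m^{1-\alpha/3}$, and put $\psi(x)=\varphi(x)-x$. We have $\theta-1=(k/m)(1+O(m^{-\alpha/3}+m^{-\beta}))$. Hence (3.5) gives
$$
\psi'(x)=\frac km\big(1+O(m^{-\alpha/3}+x^{-\beta})\big),\qquad i_0\le x\le m.
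$$
Also $\psi(i_0)=O(k/m)$, and $\psi(m)=k+O(1/m)$ because $y_m=m'$. The function $g$ has period $1$ and mean $1/6$, so the sum in (3.6) is
$$
\int_{i_0}^mg(\psi(x))\,dx+O(k)=\frac mk\int_{\psi(i_0)}^{\psi(m)}g(y)\,dy+O(m^{1-c})=\frac m6+O(m^{1-c}).
$$

Suppose that $k>m^{1-\alpha/3}$. Van der Corput's test [5, Theorem 2.2] bounds an exponential sum of length at most $N$, whose phase has second derivative of order $\Lambda$, by $C(N\Lambda^{1/2}+\Lambda^{-1/2})$. Applying it on dyadic intervals and using (3.5), we obtain for every integer $s\ge1$
$$
\Big|\sum_{i=i_0}^m\cos(2\pi s\varphi(i))\Big|\le C\big(\sqrt{s\theta}\,m^{\alpha/2}+\kappa^{-1/2}m^{1-\alpha/2}\big)\le C\sqrt{s\theta}\,m^{1-\alpha/3}.
$$
The expansion $g(y)=\frac16-\sum_{s\ge1}(\pi s)^{-2}\cos(2\pi sy)$ now gives (3.6). ∎

The Fourier transform of $r$ is a positive multiple of $(\frac14+\omega^2)^{-1}-(\frac94+\omega^2)^{-1}$, so $r$ is a covariance. The kernel $\rho$ is also a covariance, because $\gcd(m,m')^2/(mm')=\prod_pp^{-|v_p(m)-v_p(m')|}$, where $v_p$ is the exponent of the prime $p$. We may therefore take independent centered Gaussian fields $S$ on $\mathbb R^2$ and $\xi$ on $\mathbb N^2$ with
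$$
\mathbb E\,S(s,t)S(s',t')=e^{-|s-s'|}r(t-t'),\qquad \mathbb E\,\xi_{n,m}\xi_{n',m'}=\frac{n\wedge n'}{n\vee n'}\,\rho(m,m').
$$
Write $S_{n,m}=S(\log n,\log m)$ and
$$
G_{n,m}=\sqrt{2/3}\,S_{n,m}+\sqrt{1/3}\,\xi_{n,m}.
$$
We take $S$ continuous. By Dudley's bound, its expected oscillation on a square of side $h\le1$ is at most $C\sqrt h$. For $n\le n'$, Lemma 3.3 gives
$$
\mathbb E\,Q_{n,m}Q_{n',m'}=\frac{n-1}{n'\sqrt{mm'}}\iint h_mh_{m'}=\mathbb E\,G_{n,m}G_{n',m'}+O\big(n^{-1}+(m\wedge m')^{-c}\big). \tag{3.7}
$$

**Lemma 3.4.** *Let $\mathcal J$ consist of $v$ pairs $(n,m)$ with distinct second coordinates. Let $0<\delta<1$ and $v'=\lceil\delta^2v\rceil$. Then $\max_{\mathcal J}\xi$ stochastically dominates*
$$
\sqrt\delta\,g_0+\sqrt{1-\delta}\max_{1\le j\le v'}g_j,
$$
*where $g_0,g_1,\dots$ are independent standard normal variables.*

*Proof.* If $m'/m=a/b$ in lowest terms, then $\rho(m,m')\le1/\max(a,b)$. For each $m$ there are thus at most $\delta^{-2}$ integers $m'$, including $m$, with $\rho(m,m')>\delta$. Greedy selection gives $v'$ points with pairwise correlations at most $\delta$. Apply Slepian's inequality to these points. ∎

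The next lemma transfers estimates between $G$ and $Q$. It uses Lindeberg's method with a smooth maximum, as in [1]. Imai and Koike [7] give Gaussian approximations for high-dimensional degenerate $U$-statistics with an additive error. We need a relative error, since probabilities of order $1/\log n$ matter even when $m_n$ is a small power of $\log n$.

**Lemma 3.5.** *Fix $\delta\in(0,1)$ and let $\ell$ be sufficiently large. Let $\mathcal J$ be a set of at most $e^\ell$ pairs $(n,m)$, each satisfying $e^{\delta\ell}\le m\le n^{2-\delta}$. Suppose that the smallest and largest first coordinates satisfy $n^*\le e^\ell n_*$. Then, for all real numbers $z_j$,*
$$
\mathbb P\Big(\max_{j\in\mathcal J}(Q_j-z_j)>0\Big)\le(1+\ell^{-1})\,\mathbb P\Big(\max_{j\in\mathcal J}(G_j-z_j)>-\frac2\ell\Big)+2e^{-\ell}.
$$
*The same holds with $Q$ and $G$ interchanged. Both statements also hold with $-Q$ in place of $Q$.*

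*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $x\in\mathbb R^{\mathcal J}$ put
$$
H(x)=\ell^{-2}\log\sum_je^{\ell^2(x_j-z_j)},\qquad \pi_j=\partial_jH,\qquad F(x)=\exp\{-\ell\,\omega(\ell H(x))\}.
$$
Then $e^{-\ell}\le F\le1$. Moreover $F=1$ when $\max_j(x_j-z_j)\ge0$, and $F=e^{-\ell}$ when $\max_j(x_j-z_j)\le-2/\ell$. It is therefore enough to prove
$$
\mathbb EF(Q)=(1+O(\ell^{-3}))\,\mathbb EF(G). \tag{3.8}
$$

The $\pi_j$ are probability weights. Differentiation and Jensen's inequality give
$$
\sum_{j,j'}|\partial_j\partial_{j'}F|\le C\ell^4F,\qquad |D^3F(x)[y,y,y]|\le C\ell^6F(x)\sum_j\pi_j(x)|y_j|^3. \tag{3.9}
$$
A shift of sup norm at most $\ell^{-2}$ changes $F$ and each $\pi_j$ by a bounded factor. Put $\eta=\ell^{-10}$. Considering $|y|_\infty\le\eta$ and $|y|_\infty>\eta$ separately, we see that for any $p\ge3$ the remainder in the second-order Taylor expansion of $F(x+y)$ at $x$ is at most
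$$
C\ell^6\Big(\eta F(x)\sum_j\pi_j(x)y_j^2+\eta^{-p}|y|_\infty^p\Big). \tag{3.10}
$$

Write $Q=\sum_{k\le n^*}Y_k$, where, for $j=(n,m)$,
$$
Y_{k,j}=\mathbb I\{k\le n\}\frac{\sqrt2}{n\sqrt m}\sum_{l<k}h_m(U_k,U_l).
$$
These are martingale differences. Let $V_k$ be the conditional covariance matrix of $Y_k$ given $U_1,\dots,U_{k-1}$. Put $\Sigma_k=\mathbb EV_k$, and let $\Delta_k$ be the largest absolute entry of $V_k-\Sigma_k$. For $j=(n,m)$ and $j'=(n',m')$,
$$
V_k(j,j')=\frac{2\,\mathbb I\{k\le n\wedge n'\}}{nn'\sqrt{mm'}}\sum_{l,l'<k}q(U_l,U_{l'}),\qquad q(x,y)=\int h_m(z,x)h_{m'}(z,y)\,dz.
$$
If $I$ and $I'$ are the cells containing $x$ and $y$ in the respective partitions, then $q(x,y)+1=|I\cap I'|/(|I||I'|)$. This function lies in $[0,C(m\wedge m')]$ and integrates to $1$ in each variable. Lemma 3.1 therefore applies to the terms $l\ne l'$, with $a=C(m\wedge m')$, and Hoeffding's inequality applies to the terms $l=l'$. Taking the maximum over at most $e^{2\ell}$ entries costs a factor $e^2$ in $L^\ell$. Since $n_*\ge e^{\delta\ell/2}$, we obtain
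$$
\|\Delta_k\|_\ell\le\frac{Ce^{-c\ell}}{k\vee n_*},\qquad \Sigma_k(j,j)\le\frac2{k\vee n_*},\qquad \sum_{k\le n^*}\frac1{k\vee n_*}\le1+\ell. \tag{3.11}
$$

Let $\Gamma_k\sim N(0,\Sigma_k)$ be independent of each other and of the sample. Bernstein's inequality, applied conditionally on $U_k$, gives
$$
\|Y_{k,j}\|_p+\|\Gamma_{k,j}\|_p\le C_p(n^{-1/2}+\sqrt m/n)\le 2C_pn^{-\delta/2}.
$$
For each $j=(n,m)$, only the terms $k\le n$ are nonzero. We can thus fix $p$, depending only on $\delta$, so that
$$
\sum_k\mathbb E\big(|Y_k|_\infty^p+|\Gamma_k|_\infty^p\big)\le e^{-3\ell}. \tag{3.12}
$$

Put $R_k=\sum_{l<k}Y_l+\sum_{l>k}\Gamma_l$ and $t_k=\mathbb EF(\sum_{l\le k}Y_l+\sum_{l>k}\Gamma_l)$. The vector $\Gamma_k$ is independent of $R_k$, and $\mathbb P(|\Gamma_k|_\infty\le\ell^{-2})\ge1/2$. Hence $\mathbb EF(R_k)\le Ct_{k-1}$. By Hölder's inequality and $e^{-\ell}\le F\le1$,
$$
\mathbb E[F(R_k)\Delta_k]\le\|\Delta_k\|_\ell\,(\mathbb EF(R_k))^{1-1/\ell}\le C\|\Delta_k\|_\ell\,t_{k-1}.
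$$
Now expand $F(R_k+Y_k)$ and $F(R_k+\Gamma_k)$ at $R_k$. The linear terms have mean zero. Using (3.9), (3.10), (3.11) and $t_{k-1}\ge e^{-\ell}$, we find
$$
\frac{|t_k-t_{k-1}|}{t_{k-1}}\le C\ell^6\Big(\|\Delta_k\|_\ell+\frac\eta{k\vee n_*}+e^\ell\eta^{-p}\,\mathbb E\big(|Y_k|_\infty^p+|\Gamma_k|_\infty^p\big)\Big).
$$
By (3.11) and (3.12), these bounds sum to $O(\ell^{-3})$. So $\mathbb EF(Q)=(1+O(\ell^{-3}))\mathbb EF(\Gamma)$, where $\Gamma=\sum_k\Gamma_k$.

Finally, by (3.7) the covariances of $\Gamma$ and $G$ differ by $O(e^{-c\ell})$. Take the two vectors independent. Gaussian integration by parts and (3.9) give
$$
\Big|\frac d{ds}\log\mathbb EF(\sqrt s\,G+\sqrt{1-s}\,\Gamma)\Big|\le C\ell^4e^{-c\ell},\qquad 0<s<1.
$$
This proves (3.8). The argument is unchanged for $-Q$. ∎

**Lemma 3.6.** *Fix $K>0$, and write $A=\log\nu_i$ and $B=\log i$. For large $i$ and all $0\le x\le KB$,*
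$$
\mathbb P\Big(\max_{n\in D_i}Q_n>\Psi(A,x)+C\sqrt{\log B}\Big)\le CBe^{-x}, \tag{3.13}
$$
$$
\mathbb P\Big(\max_{n\in D_i}Q_n>\Psi(A,x)-C\sqrt{\log B}\Big)\ge ce^{-x}. \tag{3.14}
$$

*Proof.* Put $N=2^i$ and $\ell=A+(K+1)B$. By (2.1), $\ell\le C\log m_N\le Ci$, so the pairs used below satisfy the size condition of Lemma 3.5. Also $e^{-\ell}\le e^{-x}/i$.

The variational formula for $\Psi$ shows that, for $A_1\le A_2$ and $x_1\le x_2$,
$$
0\le\Psi(A_2,x_2)-\Psi(A_1,x_1)\le\sqrt{A_2}-\sqrt{A_1}+\sqrt{2(x_2-x_1)}. \tag{3.15}
$$
Considering $A\le B$ and $A>B$ separately, we deduce that
$$
\Psi(A',x)=\Psi(A,x)+O(\sqrt{\log B})\quad\text{if } A'\ge0 \text{ and } |A'-A|\le9\log\ell. \tag{3.16}
$$

For the upper bound, divide $D_i$ into at most $2\ell^8$ intervals of length at most $N\ell^{-8}$. Let $\bar n$ be the first point of the interval containing $n$. By monotonicity, the set $\mathcal J=\{(\bar n,m_n):n\in D_i\}$ satisfies $\nu_i\le|\mathcal J|\le\nu_i+2\ell^8\le e^\ell$.

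For fixed $m$, the sequence $nQ_{n,m}$ is a martingale. Doob's inequality and Lemma 3.1 give, for $(\bar n,m)\in\mathcal J$,
$$
\Big\|\max_{0\le n-\bar n\le N\ell^{-8}}|Q_{n,m}-Q_{\bar n,m}|\Big\|_\ell\le C\ell^2\big(\ell^{-4}+\sqrt m/N\big)\le C\ell^{-2}.
$$
By Markov's inequality and a union bound, $\max_{D_i}Q_n\le\max_{\mathcal J}Q_j+1$ outside an event of probability at most $e^{-\ell}$.

Let $A'=\log|\mathcal J|$, and let $E_1,E_2$ be independent standard exponential variables. The points $(\log\bar n,\log m_n)$ lie in a square of bounded side. By Borell's inequality, $\max_{\mathcal J}S$ is stochastically at most $C+\sqrt{2E_1}$. By a union bound, $\max_{\mathcal J}\xi$ is stochastically at most $\sqrt{2(A'+E_2)}$. Since $S$ and $\xi$ are independent,
$$
\mathbb P\Big(\max_{\mathcal J}G>C+\Psi(A',x)\Big)\le\mathbb P(E_1+E_2>x)=(1+x)e^{-x}.
$$
Lemma 3.5 and (3.16) give (3.13).

For the lower bound, choose one pair $(n,m_n)$ with $n\in D_i$ for each of the $\nu_i$ values of $m_n$. In logarithmic coordinates, some square of side $1/B$ contains a nonempty set $\mathcal J$ of at least $c\nu_i/B^2$ of these pairs. Let $s$ attain the maximum defining $\Psi(A,x)$. We shall use the elementary bound $\mathbb P(g_0>u-1)\ge ce^{-u^2/2}$ for $u\ge0$.

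Fix $j_0\in\mathcal J$. Gaussian regression gives $S_j=\kappa_jS_{j_0}+S_j'$, where $1-C/B\le\kappa_j\le1$, the field $S'$ is independent of $S_{j_0}$, and $\mathbb E\max_{\mathcal J}|S'|\le C$. Hence
$$
\mathbb P\Big(\min_{\mathcal J}S>\sqrt{2s}-C\Big)\ge ce^{-s}.
$$
Apply Lemma 3.4 with $\delta=1/\ell$. Then $|\log v'-A|\le5\log\ell$, and $u=\sqrt{2(\log v'+x-s)}$ is at most $\sqrt{2\ell}$. Consequently
$$
\mathbb P\Big(\max_{\mathcal J}\xi>u-2\Big)\ge\frac12\,\mathbb P\Big(\max_{1\le j\le v'}g_j>u-1\Big)\ge ce^{-(x-s)}.
$$
The two events are independent. On their intersection, $\max_{\mathcal J}G>\Psi(A,x)-C\sqrt{\log B}$, because $\sqrt A-\sqrt{\log v'}\le C\sqrt{\log B}$. Lemma 3.5 now gives (3.14). ∎

In the setting of Theorem 2.2, put $X(t)=S(t,\gamma t+\log\lambda)$. Its covariance is $e^{-|t|}r(\gamma t)$. Since $r(t)=1+O(t^2)$, Lemma 3.2 applies to $X$.

**Lemma 3.7.** *Assume the setting of Theorem 2.2. Let $[L/2,L)$ be partitioned into intervals of length at least $1$, and let $b$ be $1$-Lipschitz on each of them. Put*
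$$
P_L(b)=\mathbb P\big(\sqrt{3/2}\,Q_n>b(\log n)\text{ for some }n\in[e^{L/2},e^L)\big),
$$
$$
P_L^*(b)=\mathbb P\big(X(t)+\sqrt{\gamma_*t}>b(t)\text{ for some }t\in[L/2,L)\big).
$$
*Then, for large $L$ and uniformly in $b$,*
$$
P_L^*(b+L^{-1/3})-C/L\le P_L(b)\le P_L^*(b-L^{-1/3})+C/L.
$$

*Proof.* Refine the partition into at most $L^4$ intervals $J$ of length between $L^{-3}$ and $2L^{-3}$. By Lemma 3.5 with $\ell=L$, it suffices to show that, with probability $1-O(L^{-2})$,
$$
\Big|\max_{\log n\in J}\sqrt{3/2}\,G_{n,m_n}-X(t)-\sqrt{\gamma_*t}\Big|\le\frac{C\log L}{\sqrt L}\quad\text{for all }J\text{ and all }t\in J. \tag{3.17}
$$

Fix $J$, with left endpoint $t_0$. The relevant arguments of $S$ lie in a square of side $CL^{-3}$. By Borell's inequality, the oscillation of $S$ there exceeds $1/L$ with probability at most $Ce^{-cL}$.

As $\log n$ ranges over $J$, the sequence $m_n$ takes $v\asymp e^{\gamma_*t_0}L^{-3}$ values. Two of the variables $\xi_{n,m_n}$ with the same second coordinate have a difference of variance at most $4L^{-3}$. All such differences are therefore at most $L^{-1/2}$ in absolute value, except with probability $2e^{2L-L^2/8}$. A union bound over the $v$ values then gives
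$$
\max_{\log n\in J}\xi_{n,m_n}\le\sqrt{2\gamma_*t_0+12\log L}+L^{-1/2}
$$
with probability $1-O(L^{-6})$.

In the other direction, use Lemma 3.4 with $\delta=L^{-3}$, and put $u=\sqrt{2\gamma_*t_0-22\log L}$. Then $v'\,\mathbb P(g_1>u)\ge L$. So the same maximum exceeds $u-2/L$ with probability $1-O(e^{-cL})$. Summing the exceptional probabilities over $J$ proves (3.17). ∎

**Proof of Theorem 2.1.** By (3.1), we may replace $Z_n$ with $Q_n$. Part (i) follows from (3.13) with $x=x_i+\log\log i$, together with (3.15) and the Borel–Cantelli lemma.

For (ii), apply (3.14) with $x=(x_i-\log\log i)_+$. By (3.15), for a suitable $C$ the events
$$
\mathcal E_i=\Big\{\max_{n\in D_i}Q_n>\Psi(\log\nu_i,x_i)-C\sqrt{\log\log i}\Big\}
$$
satisfy $\mathbb P(\mathcal E_i)\ge c\min(1,e^{-x_i}\log i)$.

In each range $2^j\le i<2^{j+1}$, select the residue class modulo $10(j+1)$ on which $\sum e^{-x_i}$ is largest. The sum of $\mathbb P(\mathcal E_i)$ over this class is at least
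$$
c\min\Big(1,\sum_{2^j\le i<2^{j+1}}e^{-x_i}\Big).
$$
These quantities have a divergent sum over the even $j$ or over the odd $j$. Keeping that parity and discarding finitely many indices, we obtain $i_1<i_2<\cdots$ with
$$
i_k-i_{k-1}\ge10\log_2i_k,\qquad \sum_k\mathbb P(\mathcal E_{i_k})=\infty.
$$

For $n\in D_{i_k}$, define $\widetilde Q_n$ by replacing the first $2^{i_{k-1}+1}$ observations with fresh copies, chosen independently for each $k$. The corresponding events $\widetilde{\mathcal E}_{i_k}$ are independent and have the same probabilities as the $\mathcal E_{i_k}$. Hence infinitely many of them occur almost surely. By (3.2) with $p=i_k$,
$$
\mathbb P\Big(\max_{n\in D_{i_k}}|Q_n-\widetilde Q_n|>1\Big)\le2^{i_k}(Ci_k^{-3})^{i_k},
$$
which is summable. This proves (ii).

Finally, (2.2) follows from (3.15) on taking $x_i=\log i+2\log\log i$ in (i) and $x_i=\log i$ in (ii). ∎

**Proof of Theorem 2.2.** (i) Suppose that the integral converges, so that $f(t)\to\infty$. Replacing $f(t)$ with $\min(f(t),2\sqrt{\log t})$ for large $t$ preserves convergence. We may thus assume $f(t)\le2\sqrt{\log t}$. Take $L=2^j$ and
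$$
b(t)=\sqrt{\gamma_*t}+f(\lfloor t\rfloor)-L^{-1/3}.
$$
Lemmas 3.7 and 3.2(a) give
$$
P_L(b)\le C\sum_{s=L/2}^{L-1}\mu(f(s))+C/L.
$$
This is summable in $j$, since $\mu$ decreases on $[1,\infty)$. By the Borel–Cantelli lemma and (3.1), the probability in (i) is $0$.

Suppose that the integral diverges. By the case just proved, the boundary corresponding to $2\sqrt{\log t}$ is crossed only finitely often. We may therefore replace $f$ with $\min(\max(f,1),2\sqrt{\log t})$, which preserves divergence.

Put $f_1(t)=\int_{t+1}^{t+2}f(s)\,ds$ and $f_2=f_1+1/f_1$. For large $t$ the function $f_2$ is continuous and nondecreasing, and $\mu(f_2(t))\ge c\mu(f(t+2))$. Lemma 3.2(c) and the first Borel–Cantelli lemma imply
$$
\sum_j\mathbb P\big(X(t)>f_2(t)\text{ for some }t\in[2^{j-1},2^j)\big)=\infty.
$$
For large $L=2^j$ we have $f_2(t)\ge f(\lfloor t\rfloor+1)+2L^{-1/3}$ on $[L/2,L)$. Hence Lemma 3.7 gives $\sum_jP_{2^j}(b_j)=\infty$, where
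$$
b_j(t)=\sqrt{\gamma_*t}+f(\lfloor t\rfloor+1)+L^{-1/3}.
$$

Keep a parity of $j$ for which the sum diverges. In the window $[e^{L/2},e^L)$, replace the first $\lfloor e^{L/4}\rfloor$ observations with fresh copies. The modified crossing events are independent, so infinitely many occur almost surely. By (3.2) with $p=L$, a union bound and (3.1), almost surely $|Z_n-\widetilde Q_n|=o(L^{-1/3})$ uniformly in the window. The probability in (i) is therefore $1$.

(ii) Put $L=\log(n+1)$ and $w=\sqrt{\log L}$. By part (i), almost surely
$$
\max_{k<e^{L/2}}\sqrt{3/2}\,Z_k\le\sqrt{\gamma_*L/2}+O(w),
$$
so these indices can be ignored. By (3.1) and Lemma 3.7, it suffices to prove that
$$
1-P_L^*\big(\sqrt{\gamma_*L}+u\big)\to e^{-e^{-x}}\quad\text{whenever}\quad u=w+\frac{x+\frac12\log\frac2{\pi\gamma_*}+o(1)}w. \tag{3.18}
$$

Let $T=2\sqrt{L/\gamma_*}/w$ and write $t=L-Ty$. The boundary for $X$ is
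$$
u+\sqrt{\gamma_*L}-\sqrt{\gamma_*(L-Ty)}.
$$
It is always at least $u+y/w$, and it equals $u+(y+o(1))/w$ uniformly for bounded $y$. Direct substitution shows that
$$
T\mu\big(u+(y+o(1))/w\big)\to e^{-x-y}\quad\text{for fixed }y,
$$
and that $T\mu(u+y/w)\le Ce^{-y/2}$ for all $y\ge0$. By Lemma 3.2(a), a crossing with $y\ge R$ has probability at most $Ce^{-R/2}$.

Divide $0\le y\le R$ into finitely many intervals of length $h$. We claim that the normalized maxima of $X$ over the corresponding time intervals are asymptotically independent. The spectral density of $X$ is rational, and its factorization gives
$$
X(t)=\int_{-\infty}^t\big(c_1e^{-(1+\gamma/2)(t-s)}+c_2e^{-(1+3\gamma/2)(t-s)}\big)\,d\mathcal B(s)
$$
in law, for a Brownian motion $\mathcal B$ and real constants $c_1,c_2$. Delete an initial piece of length $\sqrt T$ from each time interval. By Lemma 3.2(a), a crossing in these pieces has probability $O(T^{-1/2})$. On the rest of each interval, $X$ differs uniformly by $O_{\mathbb P}(e^{-\sqrt T})$ from a process determined by the increments of $\mathcal B$ in that interval. This proves the claim.

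By Lemma 3.2(b), every limit point of the probability of no crossing for $0\le y\le R$ lies between
$$
\exp\Big(-h\sum_{0\le j<R/h}e^{-x-jh}\Big)\quad\text{and}\quad\exp\Big(-h\sum_{0\le j<R/h}e^{-x-(j+1)h}\Big).
$$
Letting $h\to0$ and then $R\to\infty$ proves (3.18). ∎

## References

[1] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41 (2013), 2786–2819.

[2] D. A. Darling and P. Erdős, A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23 (1956), 143–155.

[3] B. Derrida, A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46 (1985), 401–407.

[4] E. Giné and D. M. Mason, The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* 10 (2004), 721–752.

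[5] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[6] C. Houdré and P. Reynaud-Bouret, Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, Progr. Probab. 56, Birkhäuser, 2003, 55–69.

[7] S. Imai and Y. Koike, Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

[8] W. C. M. Kallenberg, On moderate and large deviations in multinomial distributions. *Ann. Statist.* 13 (1985), 1554–1580.

[9] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[10] L. Lu, On the integrated squared error of the linear wavelet density estimator. *J. Statist. Plann. Inference* 143 (2013).

[11] H. B. Mann and A. Wald, On the choice of the number of class intervals in the application of the chi square test. *Ann. Math. Statist.* 13 (1942), 306–317.

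[12] S. M. Mirakhmedov, The probabilities of large deviations for a certain class of statistics associated with multinomial distribution. *ESAIM Probab. Stat.* 24 (2020), 581–606.

[13] C. Morris, Central limit theorems for multinomial sums. *Ann. Statist.* 3 (1975), 165–188.

[14] C. Qualls and H. Watanabe, An asymptotic 0-1 behavior of Gaussian processes. *Ann. Math. Statist.* 42 (1971), 2029–2035.

[15] G. A. Rempała and J. Wesołowski, Double asymptotics for the chi-square statistic. *Statist. Probab. Lett.* 119 (2016), 317–325.

[16] Z. H. Yu and Y. Miao, Moderate deviation principle for the chi-square statistics. arXiv:2508.12380.
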